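\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cNN}{\mathrm{NN}}
\newcommand{\cSN}{\mathrm{SN}}
\newcommand{\cNS}{\mathrm{NS}}
\newcommand{\cSS}{\mathrm{SS}}

\begin{document}

\title{Sponsored data with competing ISPs:\\ a proof by indifference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vyavahare, Manjunath and Nair model sponsored data as a game among
  two Internet service providers (ISPs), two substitutable content
  providers (CPs), and users who pay a fixed price for unsponsored
  data. Their main theorem concerns symmetric equilibria. A sole
  sponsor earns exactly what it would earn if sponsorship were banned,
  and its rival earns at most what it would under the ban. If both CPs
  sponsor, at least one of them fails to gain. We prove this theorem
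  in three short steps, without computing equilibrium prices or the
  price ranges in which the CPs sponsor.

  We also give short proofs of their other three theorems. Two of
  these need the user price to be low enough for users to buy some
  data under the ban, and we show that this condition cannot be
  dropped. Finally, we show that in every equilibrium of the model,
  symmetric or not, at least one CP fails to gain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Under sponsored data, or zero-rating, an ISP bills a CP for traffic
that its subscribers would otherwise pay for. A CP that accepts the
offer draws consumption away from its rivals, and a monopolist ISP can
charge for this advantage. One might expect a second ISP to compete
the charge down. Vyavahare, Manjunath and Nair \cite{VMN19} showed
that, in their model, competition of this kind does not protect the
CPs. Their Theorem~2 makes this precise for all symmetric equilibria,
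and we regard it as their main theorem.

The purpose of this paper is to give a simpler proof of that theorem,
and of the theorems that accompany it.

\subsection{Previous work}

Zero-rating by a single ISP is studied in, e.g.,
\cite{Somogyi,Phalak}, and \cite{VMN19} credits the single-ISP
counterpart of its main theorem to Phalak, Manjunath and Nair
\cite{Phalak}. Bayat et al.\ \cite{Bayat} allow several ISPs in a
different model, in which a high-revenue CP can gain. The economic
mechanism at work here resembles the \emph{competitive bottleneck} of
Armstrong \cite{Armstrong} and Armstrong and Wright \cite{AW}: when
each user joins one platform, that platform has a monopoly on access
to the user.

The only earlier proof of the main theorem that we have seen is the
one in \cite{VMN19}.\footnote{A later journal paper by the same
  authors \cite{VNM22} was not available to us. All comparisons and
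  statement numbers refer to \cite{VMN19}.} It defines eight
coefficients in terms of market shares and consumption levels, and
uses them to describe the prices at which each sponsorship
configuration is a Nash equilibrium. Since the best price for one ISP
depends on the price of the other, a fixed-point equation is then
solved, once for one sponsor and once for two. This also requires
identifying which CP determines the price. Lastly, the solutions are
substituted into the CP profits, where the market shares cancel.

We keep one standard idea from that proof, namely that an ISP raises
its price until the constraint of some sponsor binds. The rest of the
computation is replaced by the following observation. In a symmetric
state, a CP earns the same amount from every user. If it withdraws
from one ISP, the users who end up on the other ISP still bring it
that amount, however many of them there are. So the CP can be
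indifferent to withdrawing only if an unsponsored user brings it that
amount too. The analogous remark for a CP that reverses its decision
on \emph{both} ISPs, when no user moves, is in
\cite[Appendix~G]{VMN19}.

\subsection{Preview}

Section~\ref{sec:model} describes the model. Theorems~1--4 are
numbered as in \cite{VMN19}. They are proved in the appendices,
without using any result of that paper.
\begin{itemize}
\item Section~\ref{sec:best} treats the best response to an ISP that
  has no sponsors (Theorem~\ref{thm:best}).
\item Section~\ref{sec:eq} contains the main theorem
  (Theorem~\ref{thm:main}). Its whole proof consists of
  Appendix~\ref{app:main}, one inequality from
  Lemma~\ref{lem:order}, and the observation above
  (Lemma~\ref{lem:reverse}). The section also exhibits symmetric
  equilibria when the CP revenue rates are either far apart or close
  together, and the higher rate is large (Theorems~\ref{thm:SN}
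  and~\ref{thm:SS}).
\item Section~\ref{sec:asym} removes the symmetry hypothesis from the
  conclusion that some CP fails to gain (Theorem~\ref{thm:asym}).
\end{itemize}
Theorems~\ref{thm:best} and~\ref{thm:SS} assume that users buy some
data when nothing is sponsored. This is left implicit in
\cite{VMN19}; without it, the first is false and the second holds only
vacuously. Section~\ref{sec:discuss} discusses the scope of the
argument.

\section{Model and preliminaries}
\label{sec:model}

The model is that of \cite{VMN19}. There are two ISPs, two CPs and a
unit mass of users. CP~$i$ earns $a_i>0$ per unit of its content that
is consumed. Users pay a fixed price $p>0$ per unit of unsponsored
data. ISP~$j$ chooses a price $q_j\ge0$, which its sponsors pay per
unit of sponsored data. The set $M_j\subseteq\{1,2\}$ of these
sponsors is the \emph{configuration} on ISP~$j$. We write NN, SN, NS
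and SS for $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$.

\subsection{User behavior}

Let $\psi:\mathbb{R}_+\to\mathbb{R}_+$ be continuously differentiable,
concave and strictly increasing, and let $c>0$. A subscriber facing
configuration $M$ solves
\begin{equation}
  \label{eq:user}
  u^M=\max_{z\ge0,\ z_1+z_2\le c}\
  \psi(z_1)+\psi(z_2)-p\sum_{i\notin M}z_i .
\end{equation}
As in \cite{VMN19}, the maximizer $\theta^M$ is assumed to be unique.
The problem treats the CPs symmetrically, and the capacity $c$ is
exhausted whenever some content is free. We may therefore write
\begin{gather*}
  \theta^{\cNN}=(n,n),\qquad \theta^{\cSS}=(s,s),\\
  \theta^{\cSN}=(h,\ell),\qquad \theta^{\cNS}=(\ell,h),
\end{gather*}
where $h+\ell=2s=c$. The following ordering, a version of
\cite[Lemma~2]{VMN19}, is proved in Appendix~\ref{app:model}.

\begin{lemma}
  \label{lem:order}
  We have $\ell\le n\le s<h$ and $\ell<s$. If $p<\psi'(0)$, then
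  $\ell<n$.
\end{lemma}

Users choose their ISP according to the Hotelling model
\cite{Hotelling}, with stickiness $t>u^{\cSS}-u^{\cNN}$. Given $M_2$,
the market share of ISP~1 under configuration $M$ is
\begin{equation}
  \label{eq:share}
  x_M=\frac12+\frac{u^M-u^{M_2}}{2t}.
\end{equation}
Adding a sponsor cannot lower the objective in \eqref{eq:user}, so
\begin{equation}
  \label{eq:monotone}
  0<x_{\cNN}\le x_{\cSN}=x_{\cNS}\le x_{\cSS}<1 .
\end{equation}
The \emph{monopoly setting} is the limit $t=\infty$, in which every
share is $1/2$ and the two ISPs do not interact.

\subsection{CP behavior}

On an ISP with price $q$ and configuration $M$, CP~$i$ earns
\[
  v_i(q,M)=
  \begin{cases}
    (a_i-q)\,\theta_i^M, & i\in M,\\
    a_i\,\theta_i^M, & i\notin M
  \end{cases}
\]
per subscriber. If ISP~1 is at $(q,M)$, and $w_i=v_i(q_2,M_2)$, the
profit of CP~$i$ is
\begin{equation}
  \label{eq:profit}
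  w_i+x_M\bigl(v_i(q,M)-w_i\bigr).
\end{equation}
If zero-rating is banned, CP~$i$ earns $a_in$. We call this its
\emph{benchmark profit}.

Given $(q_2,M_2)$, the pair $(q,M)$ is \emph{feasible} for ISP~1 if
$M$ is a Nash equilibrium between the CPs at price $q$, that is, if
neither CP gains by reversing its own decision on ISP~1. Feasibility
for ISP~2 is defined in the same way.

\begin{lemma}
  \label{lem:reverse}
  Suppose both ISPs are at $(q,M)$, and let $M'$ be $M$ with the
  decision of CP~$i$ reversed. Reversing that decision on one ISP, or
  on both, changes the profit of CP~$i$ by a positive multiple of
  $v_i(q,M')-v_i(q,M)$.
\end{lemma}

Indeed, here $w_i=v_i(q,M)$, so by \eqref{eq:profit} the multiple is
$x_{M'}$ for one ISP. For both ISPs it is $1$.

The next lemma is not needed for the main theorem. It expresses the
Nash conditions listed in \cite[Lemma~9]{VMN19} as a single comparison
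with a weighted average.

\begin{lemma}
  \label{lem:average}
  Let $i\in M$, $M'=M\setminus\{i\}$ and
  $\lambda=x_{M'}/x_M\in(0,1]$. At price $q$ on ISP~1, CP~$i$ weakly
  prefers $M$ to $M'$ if and only if
  \begin{equation}
    \label{eq:average}
    (a_i-q)\,\theta_i^M\ \ge\ \lambda a_i\theta_i^{M'}+(1-\lambda)w_i .
  \end{equation}
  It is indifferent if and only if equality holds.
\end{lemma}

To see this, subtract the values of \eqref{eq:profit} at $M$ and $M'$,
and divide by $x_M$.

\subsection{ISP behavior}

The revenue of an ISP at $(q,M)$ is its market share times
\[
  q\sum_{i\in M}\theta_i^M+p\sum_{i\notin M}\theta_i^M .
\]
In \cite{VMN19}, an ISP chooses its price and obtains the Nash
equilibrium that it likes best at that price. Equivalently, it chooses
a feasible pair. A \emph{best response} is a feasible pair of maximum
revenue, given the price and configuration on the other ISP. The state
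$(q_1,M_1,q_2,M_2)$ is a \emph{system equilibrium} if each $(q_j,M_j)$
is a best response to the other pair.

\section{ISP's best response strategy}
\label{sec:best}

We begin with an ISP whose competitor has no sponsors.

\begin{theorem}
  \label{thm:best}
  Suppose that $p<\psi'(0)$ and $M_2=\cNN$. Fix $\rho\in(0,1)$ and let
  $(a_1,a_2)=(a,\rho a)$. There is a threshold $a_s>0$ with the
  following properties.
  \begin{enumerate}
  \item If $a\le a_s$, it is optimal for ISP~1 to induce NN.
  \item If $a\ge a_s$, it is optimal for ISP~1 to induce SN or SS.
  \end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:best}, follows \cite{VMN19} in
comparing a constant revenue with an increasing one. It also checks
that NS can be discarded, that the availability of SN does not depend
on $a$, and that $a_s$ is positive.

The condition on $p$ is necessary. If $p\ge\psi'(0)$, then $n=\ell=0$.
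In that case NN yields no revenue, whereas $(\rho a,\cSS)$ is feasible
and yields positive revenue for every $a>0$.

\section{Symmetric system equilibria}
\label{sec:eq}

We now let both ISPs optimize. The main theorem places no restriction
on the parameters beyond those of Section~\ref{sec:model}.

\begin{theorem}
  \label{thm:main}
  Let $(q,M,q,M)$ be a system equilibrium.
  \begin{enumerate}
  \item If $M$ is SN or NS, the sponsor earns exactly its benchmark
    profit, and the other CP earns at most its benchmark profit.
  \item If $M$ is SS, at least one CP earns at most its benchmark
    profit.
  \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The next two theorems show
that both cases occur, at the prices a monopolist would choose. In
each of them, one argument covers both duopoly and monopoly.

\smallskip
\noindent{\bf Small $\rho$:} When CP~2 has little to pay, each ISP
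sells sponsorship to CP~1 alone.

\begin{theorem}
  \label{thm:SN}
  Let $\rho_{SN}=(h-n)/(2c)>0$ and $a_{SN}=p/\rho_{SN}$. Suppose that
  $(a_1,a_2)=(a,\rho a)$ with $a>a_{SN}$ and $0<\rho<\rho_{SN}$, and
  set $q=a(1-n/h)$.
  \begin{enumerate}
  \item The state $(q,\cSN,q,\cSN)$ is a system equilibrium, and no CP
    gains by reversing its decision on both ISPs. CP~1 earns exactly
    its benchmark profit, and CP~2 at most its benchmark profit.
  \item The pair $(q,\cSN)$ is optimal for each ISP in the monopoly
    setting.
  \end{enumerate}
\end{theorem}

These thresholds do not depend on $t$. The proof is in
Appendix~\ref{app:SN}.

\smallskip
\noindent{\bf Large $\rho$:} When the revenue rates are close, each
ISP sells sponsorship to both CPs.

\begin{theorem}
  \label{thm:SS}
  Suppose that $p<\psi'(0)$. There are thresholds $a_{SS}>0$ and
  $\rho_{SS}\in(0,1)$ such that the following holds whenever
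  $(a_1,a_2)=(a,\rho a)$ with $a>a_{SS}$ and $\rho_{SS}<\rho<1$, and
  $q=\rho a(1-\ell/s)$.
  \begin{enumerate}
  \item The state $(q,\cSS,q,\cSS)$ is a system equilibrium, and no CP
    gains by reversing its decision on both ISPs. CP~2 earns at most
    its benchmark profit.
  \item The pair $(q,\cSS)$ is optimal for each ISP in the monopoly
    setting.
  \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:SS}. The statement in \cite{VMN19}
neither assumes $p<\psi'(0)$ nor asserts $\rho_{SS}<1$. Nothing is
lost by our hypothesis. If $p\ge\psi'(0)$, then $n=\ell=0$ and $h=c$.
A monopolist then collects $ac$ per subscriber from the feasible pair
$(a,\cSN)$, and at most $\rho ac$ under SS. Part~2 thus fails for
every $\rho<1$, and only the vacuous choice $\rho_{SS}\ge1$ remains.

\section{Asymmetric stickiness and asymmetric equilibria}
\label{sec:asym}

A variant with stickiness parameters $t_1,t_2>u^{\cSS}-u^{\cNN}$ is
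studied numerically in \cite{VMN19}. It replaces \eqref{eq:share} by
\[
  x_M=\frac{u^M-u^{M_2}+t_2}{t_1+t_2}.
\]
The shares of each ISP still satisfy \eqref{eq:monotone}. Hence
Lemmas~\ref{lem:reverse} and~\ref{lem:average} and
Theorem~\ref{thm:main} remain true, with the same proofs. The method
also applies when the ISPs differ in price or configuration.

\begin{theorem}
  \label{thm:asym}
  Let $t_1,t_2>u^{\cSS}-u^{\cNN}$. In every system equilibrium, at
  least one CP earns at most its benchmark profit. If neither ISP is
  in configuration SS, this holds for both CPs.
\end{theorem}

Taking $t_1=t_2$ covers the original model. The proof is in
Appendix~\ref{app:asym}.

\section{Policy implications and discussion}
\label{sec:discuss}

The proof of the main theorem shows why a second ISP does not help the
CPs in this model. Users respond to which content is free, and not to
what its sponsor pays. An ISP therefore loses no subscribers by
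raising its sponsorship price, as long as its sponsors stay. Beyond
this, the proof uses only that market shares are positive, so the
conclusion does not depend on the Hotelling formula.

The argument does rely on the ISPs being the price setters, and on the
user price being fixed. It does not address CPs with bargaining power,
or ISPs that pass sponsorship revenue on to users. Like the theorems
of \cite{VMN19}, it also says nothing about whether best response
dynamics converge.

\appendices

\section{Proof of Lemma~\ref{lem:order}}
\label{app:model}

The number $\ell$ maximizes the concave function
$\psi(z)+\psi(c-z)-pz$ on $[0,c]$. This function has slope $-p$ at
$s$, so $\ell<s<h$. The number $n$ maximizes the concave function
$\psi(z)-pz$ on $[0,s]$, so $\ell<n$ whenever $\psi'(\ell)>p$. If
$\ell>0$, this applies because $\psi'(\ell)=p+\psi'(h)>p$. If
$\ell=0$, then $\ell\le n$ trivially, and the inequality is strict
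when $\psi'(0)>p$. \qed

\section{Proof of Theorem~\ref{thm:best}}
\label{app:best}

Here $w_i=a_in$. By \eqref{eq:average}, CP~$i$ is willing to sponsor
alone when $q\le a_i\alpha$, and alongside its rival when
$q\le a_i\gamma$, where
\[
  \alpha=1-\frac nh,\qquad
  \gamma=1-\frac{\lambda\ell+(1-\lambda)n}{s}
\]
and $\lambda=x_{\cSN}/x_{\cSS}$. Both constants are positive by
Lemma~\ref{lem:order}, and neither depends on $a$. Thus NN is feasible
for $q\ge a\alpha$, SS for $q\le\rho a\gamma$, SN for
$\rho a\gamma\le q\le a\alpha$, and NS for
$a\gamma\le q\le\rho a\alpha$. Whenever NS is feasible, SN is feasible
at a higher price, so NS is never optimal.

The best revenue $R(a)$ with sponsorship is therefore the larger of
$x_{\cSS}\,c\rho\gamma a$ and $x_{\cSN}(h\alpha a+p\ell)$, the second
being omitted if $\rho\gamma>\alpha$. The function $R$ is continuous,
strictly increasing and unbounded, and $R(0)\le p\ell<pn$. Since NN
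yields $pn$, we take $a_s>0$ to be the solution of $R(a_s)=pn$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Step 1.} Some sponsor $i$ is indifferent to withdrawing from
ISP~1. Otherwise every sponsor strictly prefers to stay, and still
does so after a small increase in the price of ISP~1. The increase
only makes joining less attractive to a non-sponsor, so $M$ remains a
Nash equilibrium. ISP~1 then has the same subscribers and the same
positive volume of sponsored traffic, at a higher price. This
contradicts optimality.

\emph{Step 2.} CP~$i$ earns $v_i(q,M)$ from every user, so this is its
profit. By Step~1 and Lemma~\ref{lem:reverse}, this profit equals
$v_i(q,M\setminus\{i\})$.

\emph{Step 3.} Recall that $\ell\le n$. If $M=\{i\}$, then CP~$i$
earns $v_i(q,\cNN)=a_in$, and the other CP, say $k$, earns
$a_k\ell\le a_kn$. If $M=\cSS$, then CP~$i$ earns
$v_i(q,M\setminus\{i\})=a_i\ell\le a_in$. \qed

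\section{Proof of Theorem~\ref{thm:SN}}
\label{app:SN}

We allow $t=\infty$, which gives part~2. In the given state the CPs
earn $w_1=(a-q)h=an$ and $w_2=a_2\ell\le a_2n$. Per subscriber, CP~1
would again earn $an$ after withdrawing. CP~2 would make a loss by
joining, since $q\ge a(h-n)/c>a_2$. By Lemma~\ref{lem:reverse}, no
reversal on one or both ISPs is profitable.

ISP~1 earns at least $qh/2=ac\rho_{SN}$. Let $(q',M)$ be any feasible
pair for it.
\begin{itemize}
\item If $M=\cSN$, then \eqref{eq:average} reads $(a-q')h\ge an$. So
  $q'\le q$, and the revenue is no larger.
\item Otherwise either nobody sponsors, or CP~2 does. In the latter
  case $q'\le\rho a$, because the right side of \eqref{eq:average} is
  nonnegative. Every unit of data thus sells for at most
  $\max(p,\rho a)<a\rho_{SN}$, and at most $c$ units are sold.
\end{itemize}
Hence $(q,\cSN)$ is a best response for ISP~1, and by symmetry for
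ISP~2. \qed

\section{Proof of Theorem~\ref{thm:SS}}
\label{app:SS}

Let $\lambda_0=x_{\cNN}/x_{\cSN}$, computed for the given $t$ and for
$M_2=\cSS$. Set
\[
  \eta=\frac{\lambda_0(n-\ell)}{2c},\qquad
  \rho_{SS}=1-\eta,\qquad a_{SS}=\frac p\eta .
\]
By Lemma~\ref{lem:order}, $0<\eta<1$. The argument below applies both
to the given $t$ and to $t=\infty$, where the ratio
$x_{\cNN}/x_{\cSN}$ is $1\ge\lambda_0$. It therefore proves both
parts.

In the given state the CPs earn $w_1=(a-q)s\ge a_1\ell$ and
$w_2=a_2\ell\le a_2n$. Withdrawing would give CP~$i$ only $a_i\ell$
per subscriber. By Lemma~\ref{lem:reverse}, no reversal on one or both
ISPs is profitable.

ISP~1 collects $cq=\rho a(h-\ell)$ per subscriber, and by
\eqref{eq:monotone} it cannot increase its share. It suffices to show
that no feasible pair $(q',M)$ collects more per subscriber.
\begin{itemize}
\item If $M=\cSS$, then \eqref{eq:average} for CP~2 reads
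  $(a_2-q')s\ge a_2\ell$, so $q'\le q$.
\item Otherwise there is at most one sponsor. For a sole sponsor $i$,
  \eqref{eq:average} and $w_i\ge a_i\ell$ give
  $(a_i-q')h\ge a_i(\ell+2c\eta)$. Since $h-\ell-2c\eta\ge h-n>0$,
  sponsorship brings in at most $a(h-\ell-2c\eta)$, whether or not
  there is a sponsor. The subscriber pays at most $pc<ac\eta$. The
  total is less than
  \[
    a(h-\ell-c\eta)\le(1-\eta)\,a(h-\ell)<\rho a(h-\ell).
  \]
\end{itemize}
Hence $(q,\cSS)$ is a best response for ISP~1, and by symmetry for
ISP~2. \qed

\section{Proof of Theorem~\ref{thm:asym}}
\label{app:asym}

Write $-j$ for the ISP other than $j$, and let
$d_{i,j}=v_i(q_j,M_j)-a_in$. Call CP~$i$ \emph{tight} on ISP~$j$ if it
either does not sponsor there or is indifferent to withdrawing. In
that case
\[
  d_{i,j}\le\mu_j\,d_{i,-j}\quad\text{for some }\mu_j\in[0,1).
\]
Indeed, a user consumes at most $n$ units from a non-sponsoring CP. So
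we may take $\mu_j=0$ for a non-sponsor, and $\mu_j=1-\lambda$ when
\eqref{eq:average} holds with equality. If CP~$i$ is tight on both
ISPs, then $d_{i,j}\le\mu_1\mu_2\,d_{i,j}$, and so $d_{i,j}\le0$, for
both $j$. Such a CP earns at most its benchmark profit.

Step~1 of Appendix~\ref{app:main} did not use symmetry. It shows that
every ISP with a sponsor has an indifferent sponsor. Thus each ISP has
a tight CP, and both CPs are tight on an ISP that is not in SS. This
proves the theorem unless $M_1=M_2=\cSS$.

In that case, \eqref{eq:average} on ISP~$j$ becomes
\[
  s\bigl(q_j-(1-\lambda_j)q_{-j}\bigr)\le a_i\lambda_j(s-\ell),
\]
with the same $\lambda_j>0$ for both CPs. This holds for both values
of $i$, with equality for at least one. Equality therefore holds for a
CP with the smallest $a_i$, and that CP is tight on both ISPs. \qed

\end{document}
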